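\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\T}{\top}
\newcommand{\Tm}{T_{\max}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ms}{\mu_{\mathrm{s}}}
\newcommand{\sw}{\mathsf{w}}

\title{Trajectory Tracking MPC for Quadcopters with Half-Ball Thrust Constraints and a Sharp Disturbance Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
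\maketitle

\begin{abstract}
We study cascaded trajectory tracking for quadcopters with positive linear rotor drag, bounded thrust, unconstrained torque, and a reference whose thrust stays away from its limits. Earlier outer-loop MPC designs with global stability proofs replace the set of admissible accelerations, a moving half-ball, by a small inscribed polytope. We represent the half-ball itself, up to an arbitrarily small clearance from its flat face, by a fixed conic input constraint that also holds between samples. With quadratic costs and a sufficiently large terminal weight, the outer loop is uniformly globally asymptotically stable for every horizon, sampling period and filter constant. We further show that an admissible outer loop can be input-to-state stable for disturbances up to a given level if and only if that level is below a time-averaged inradius $\mu^*$ of the half-ball. With enough auxiliary inputs, the MPC attains every such level and recovers from large errors at a rate arbitrarily close to the best worst-case rate. On an existing benchmark, $\mu^*$ is more than three times the level attainable inside the earlier polytopes.
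\end{abstract}

\section{INTRODUCTION}
In agile flight, a quadcopter spends most of its thrust on following the reference, and the remainder has to correct errors and resist wind. This remainder depends on time and on direction. A vehicle near full thrust can hardly push harder, but it can still tilt or throttle down considerably. A controller that ignores this asymmetry gives away much of its authority.

Nonlinear feedback achieves almost global tracking \cite{Lefeber}, while model predictive control (MPC) adds preview and an explicit treatment of the thrust limits. Global guarantees are harder to obtain for MPC, because the usual terminal constraints \cite{Mayne} restrict the feasible region. For marginally stable plants with saturating inputs, \cite{Kim} uses a terminal cost with a cubic term to obtain global stability, and input-to-state stability (ISS) for sufficiently small disturbances.

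The cascade of \cite{Andrien} combines an outer-loop MPC with the attitude controller of \cite{Lefeber} and confines the commanded acceleration to a fixed cube. In \cite{Izadi24} the cube becomes time-varying (TV). Our starting point is \cite[Thm.~3]{Izadi25}, where Izadi et al.\ enlarge the cube to a TV dodecahedron and prove uniform global asymptotic stability (UGAS) of the outer loop. That theorem uses a cubic terminal cost and needs a condition that ties the sampling period and the filter constant to the reference. Its authors leave the original thrust constraint and robustness to disturbances as future work. More recently, Yang, Wang and Tayebi \cite{Yang} proved UGAS with a quadratic terminal cost and a stage cost that grows only linearly in the marginally stable mode. They use a TV cube, an attenuated input and an upper bound on the filter constant. All these polytopes lie in the largest admissible ball around the reference thrust.

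This paper strengthens \cite[Thm.~3]{Izadi25} for the same vehicle model in three ways.
\begin{enumerate}
\item The polytope is replaced by the original half-ball, keeping only the arbitrarily small clearance $\delta$ that is also present in \cite{Izadi25}. No condition on the sampling period or the filter constant remains. The idea is to filter coordinates in which the moving constraint stands still.
\item All costs are quadratic. For a large enough terminal weight we obtain UGAS, local exponential stability, and ISS with a linear gain up to an explicit disturbance level (Theorem~\ref{thm:main}). The estimate extends almost globally to the full cascade (Corollary~\ref{cor}).
\item With enough auxiliary inputs, this level comes arbitrarily close to a number $\mu^*$ that no admissible outer-loop controller can reach. The rate of recovery from large errors is likewise arbitrarily close to optimal in the worst case (Theorem~\ref{thm:sharp}).
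\end{enumerate}
The price is a larger prediction model, or else a semi-infinite constraint, and a terminal weight that depends on the horizon.

Several ingredients are borrowed. The cascade, the filter and its convexity property come from \cite{Andrien,Izadi24,Izadi25}. The lifted constraint adapts the perspective description of a convex hull \cite{Ceria}. A quadratic terminal cost that separates the integrator from the stable modes appears in \cite{Yang}, and the shifted-plan argument is standard \cite{Mayne}. Comparing control and disturbance through support functions is classical in differential games \cite{Krasovskii}.

\section{PRELIMINARIES}\label{sec:pre}
We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\|x\|_Q^2=x^\T Qx$, and $\|w\|_\infty$ for the essential supremum of $\|w(t)\|$. The standard basis of $\RR^3$ is $e_1,e_2,e_3$, its closed unit ball is $\BB$, and $S(a)b=a\times b$. UGAS, uniform local exponential stability (ULES) and comparison functions are as in \cite{Khalil}. UaGAS means UGAS apart from a null set of initial conditions, with uniformity on compact subsets of the region of attraction. Controllers are started at a sampling instant $t_{k_0}$, where $t_k=kh$, $h>0$, and all estimates are uniform in $k_0\ge0$.

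The support function of a compact set $\cS\subset\RR^3$ is $\sigma_\cS(n)=\max_{a\in\cS}n^\T a$. Let $\cS(t)$, $t\ge0$, be a uniformly bounded, continuously varying family of compact convex sets that contain the origin. Its \emph{mean inradius} is
\begin{equation}\label{mu}
\mu(\cS)=\sup_{\Lambda>0}\frac{I_\cS(\Lambda)}{\Lambda},\qquad
I_\cS(\Lambda)=\inf_{t\ge0}\ \min_{\|n\|=1}\int_t^{t+\Lambda}\sigma_{\cS(s)}(n)\,ds .
\end{equation}
The function $I_\cS$ is nonnegative and superadditive, so by Fekete's lemma the supremum is also the limit as $\Lambda\to\infty$. The average is taken before the worst direction is chosen. Hence $\mu(\cS)$ can be much larger than the average radius of the largest origin-centered ball in $\cS(t)$.

\section{DYNAMICS AND PROBLEM FORMULATION}
We take the model of \cite{Andrien,Izadi25} and add an unknown measurable acceleration $w_{\mathrm e}$:
\begin{equation}\label{dyn}
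\dot p=v,\qquad \dot v=ge_3-Tz_B-Dv-w_{\mathrm e},\qquad
\dot R=RS(\omega),\qquad J\dot\omega=\tau+\tau_0(v,R,\omega).
\end{equation}
Here $p$, $v$, $R\in SO(3)$ and $\omega$ are position, velocity, attitude and angular velocity, $z_B=Re_3$, and $J$ is the inertia matrix. The drag matrix $D$ is diagonal with smallest diagonal entry $d>0$. The known function $\tau_0$ collects the gyroscopic and aerodynamic torques. The inputs are the torque $\tau\in\RR^3$ and the mass-normalized thrust $T\in[0,\Tm]$.

Throughout, we fix a \emph{feasible reference}. This is a solution $(\bar p,\bar v,\bar R,\bar\omega,\bar T,\bar\tau)$ of \eqref{dyn} with $w_{\mathrm e}=0$, with $\bar T$ and $\bar R$ of class $C^2$, and with $\epsilon_1\le\bar T(t)\le\Tm-\epsilon_2$ for some $\epsilon_1,\epsilon_2>0$. The tracking errors are
\[
\tilde p=\bar p-p,\qquad \tilde v=\bar v-v,\qquad \tilde R=\bar R^\T R,\qquad \tilde\omega=\omega-\tilde R^\T\bar\omega .
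\]

\begin{problem}\label{p1}
Find feedback laws for $T\in[0,\Tm]$ and $\tau$ that make $(\tilde p,\tilde v,\tilde R,\tilde\omega)=(0,0,I,0)$ UaGAS when $w_{\mathrm e}=0$, and that give an ultimate error of order $\|w_{\mathrm e}\|_\infty$ for disturbances up to a specified level.
\end{problem}

\section{METHODOLOGY}
\subsection{Cascade setup and admissible accelerations}
The outer loop commands an acceleration $a_d$, and the thrust is set to $T=\|a_d+\bar T\bar z_B\|$. The original admissible set of \cite{Andrien,Izadi25} is the half-ball
\begin{equation}\label{A}
\cA(t)=\{a : \|a+\bar T\bar z_B\|\le\Tm,\ \bar z_B^\T a+\bar T>0\}.
\end{equation}
It is not closed. For $0\le\delta<\epsilon_1$ we therefore put
\[
\cA_\delta(t)=\bar R(t)\big(\cF_\delta-\bar T(t)e_3\big),\qquad
\cF_\delta=\{f:\|f\|\le\Tm,\ e_3^\T f\ge\delta\}.
\]
The sets with $\delta>0$ exhaust $\cA(t)$, and $\cA_0(t)\subset2\Tm\BB$ is its closure. The map $f\mapsto(1-\delta/\Tm)f+\delta e_3$ sends $\cF_0$ into $\cF_\delta$ and moves points by at most $2\delta$. Thus
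\begin{equation}\label{mustar}
\mu^*:=\mu(\cA_0)\quad\text{satisfies}\quad \mu^*-2\delta\le\mu(\cA_\delta)\le\mu^* .
\end{equation}
From now on $\delta\in(0,\epsilon_1)$ is arbitrary.

For $a_d\in\cA_\delta(t)$, let $z_d$ be the unit vector along $e_3+\bar R^\T a_d/\bar T$, so that $e_3^\T z_d>0$. As desired relative attitude we use the smallest rotation that takes $e_3$ to $z_d$,
\begin{equation}\label{Rd}
R_d=I+S(e_3\times z_d)+\frac{S(e_3\times z_d)^2}{1+e_3^\T z_d},
\end{equation}
and we define $\omega_d$ by $\dot R_d=R_dS(\omega_d)$. The inner-loop errors are $R_e=R_d^\T\tilde R$ and $\omega_e=\tilde\omega-R_e^\T\omega_d$. Since $T\bar RR_de_3=a_d+\bar T\bar z_B$, the translational errors obey
\begin{equation}\label{outer}
\dot{\tilde p}=\tilde v,\qquad \dot{\tilde v}=-D\tilde v+a_d+w,
\end{equation}
where
\begin{equation}\label{w}
w=w_{\mathrm e}+T\bar RR_d(R_e-I)e_3 .
\end{equation}

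\subsection{Cascade Problem Definition}
The inner loop has to drive $(R_e,\omega_e)$ to $(I,0)$. It needs $\dot\omega_d$, so $a_d$ must be twice differentiable. As in the cited designs, the second derivative may jump at sampling instants. The outer loop treats $w$ as an arbitrary bounded signal.

\begin{problem}[Outer-loop problem at level $\bar w\ge0$]\label{p2}
Find a controller for \eqref{outer}, possibly with an internal state that starts at zero, which produces a twice differentiable $a_d(t)\in\cA(t)$ and guarantees
\begin{equation}\label{iss}
\|(\tilde p,\tilde v)(t)\|\le\beta\big(\|(\tilde p,\tilde v)(t_{k_0})\|,\,t-t_{k_0}\big)+\alpha(\|w\|_\infty)
\end{equation}
for all initial errors and all $\|w\|_\infty\le\bar w$, with some $\beta$ of class $\mathcal{KL}$ and $\alpha$ of class $\mathcal K$.
\end{problem}

The case $\bar w=0$ is the outer-loop problem of \cite{Izadi25}. To measure performance, we say that a controller \emph{recovers at rate $\nu>0$} at level $\bar w$ if there is a constant $K$ such that, for $\tilde v(t_{k_0})=0$, every $\tilde p(t_{k_0})$ and all $\|w\|_\infty\le\bar w$,
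\[
\|(\tilde p,\tilde v)(t)\|\le K\quad\text{whenever}\quad t-t_{k_0}\ge\|D\tilde p(t_{k_0})\|/\nu+K .
\]

\section{INNER-LOOP TRACKING}\label{sec:inner}
We keep the attitude controller of \cite{Lefeber,Andrien}. Its torque cancels $\tau_0$ and the reference terms, which leaves the autonomous system
\begin{equation}\label{inner}
\dot R_e=R_eS(\omega_e),\qquad
\dot\omega_e=-k_\omega\omega_e+k_R\sum_{i=1}^3\mathsf{k}_i\,(e_i\times R_e^\T e_i).
\end{equation}
For $k_\omega,k_R>0$ and distinct $\mathsf{k}_i>0$, the equilibrium $(I,0)$ is locally exponentially stable, and the complement of its region of attraction $\mathcal E$ has measure zero \cite{Lefeber}. Attraction is uniform on compact subsets of $\mathcal E$. For initial conditions in such a subset there is thus a constant $K$ with
\begin{equation}\label{innerexp}
E_{\mathrm{in}}(t)\le KE_{\mathrm{in}}(t_{k_0})e^{-(t-t_{k_0})/K},\qquad E_{\mathrm{in}}:=\|R_e-I\|+\|\omega_e\| .
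\end{equation}

\section{OUTER-LOOP DYNAMICS AND CONSTRAINTS}
We generate $a_d$ from a piecewise constant input, $u(t)=u_k\in\RR^m$ on $[t_k,t_{k+1})$, by
\begin{equation}\label{filter}
a_d=G(t)\xi,\qquad \gamma\dot\xi=\eta-\xi,\qquad \gamma\dot\eta=u-\eta,
\end{equation}
where $\gamma>0$ and $G(t)\in\RR^{3\times m}$ is bounded and $C^2$. The state is $x=(\tilde p,\tilde v,\xi,\eta)$, and a subscript $k$ denotes the value at $t_k$. The choice $G=I$ gives the 12-dimensional model of \cite{Izadi25}.

The filter has step response $H(s)=1-(1+s/\gamma)e^{-s/\gamma}$, with $H(s)=0$ for $s<0$. Its pulse response is $b(s)=H(s)-H(s-h)\ge0$. We have
\begin{equation}\label{moments}
\int_0^\infty(1-H)\,ds=2\gamma,\qquad \int_0^\infty b\,ds=h,\qquad \int_0^\infty s\,b(s)\,ds=h\Big(\frac h2+2\gamma\Big).
\end{equation}
For $s=t-t_k\ge0$,
\begin{equation}\label{conv}
\xi(t)=e^{-s/\gamma}\xi_k+\frac s\gamma e^{-s/\gamma}\eta_k+\sum_{j\ge k}b(t-t_j)u_j ,
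\end{equation}
and the coefficients are nonnegative and sum to one.

The largest origin-centered ball in $\cA_\delta(t)$ has radius
\[
\rho(t)=\min\{\bar T(t)-\delta,\ \Tm-\bar T(t)\},\qquad r:=\inf_t\rho(t)>0 .
\]
In \cite{Izadi25}, $a_d(t)$ is confined to $\rho(t)\cP$, where $\cP$ is a regular dodecahedron with circumradius $1$ and inradius $0.7946\ldots$ By \eqref{conv}, the filter preserves any fixed convex set, but it lags behind a moving one. This is why \cite{Izadi25} requires
\begin{equation}\label{old}
\rho_{k+1}>(1-H(h))\rho_k,\qquad \rho_k:=\min_{t\in[t_k,t_{k+1}]}\rho(t).
\end{equation}

We instead put the motion of the constraint into $G$. Let $\hat\rho=[(\bar T-\delta)^{-8}+(\Tm-\bar T)^{-8}]^{-1/8}$, which is $C^2$ and satisfies $0.917\rho\le\hat\rho\le\rho$. Choose $M\ge0$ curves $a^j(t)\in\cA_\delta(t)$ of class $C^2$. With $m=7+M$, define
\begin{equation}\label{lift}
\begin{aligned}
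G(t)&=\big[\ \bar R(t)\quad -\bar T(t)\bar z_B(t)\quad \hat\rho(t)I\quad a^1(t)\ \cdots\ a^M(t)\ \big],\\
\cK&=\Big\{(f,\lambda_0,\psi,\lambda_1,\dots,\lambda_M):\ \|f\|\le\lambda_0\Tm,\ \ e_3^\T f\ge\lambda_0\delta,\ \ \lambda_j\ge0,\ \ \|\psi\|+\sum_{j=0}^M\lambda_j\le1\Big\},
\end{aligned}
\end{equation}
where $f,\psi\in\RR^3$. The set $\cK$ is compact, convex and independent of time. Stability needs only $M=0$. The curves $a^j$ serve to enlarge the disturbance margin.

\section{MPC FORMULATION}
Let $\bar G=\sup_t\|G(t)\|$ and $\kappa=\bar G\sqrt{2\gamma/d}$. For a weight $\Theta\ge1$ and a preview time $t_{\mathrm p}\in[2\gamma\ln\Theta,\infty]$, the terminal cost is the quadratic form
\begin{equation}\label{V}
\begin{aligned}
V_k(x)&=\Theta\big(\|\zeta_k^{t_{\mathrm p}}(x)\|^2+\|y\|^2\big),\qquad y=(\tilde v,\kappa\xi,\kappa\eta),\\
\zeta_k^{t_{\mathrm p}}(x)&=D\tilde p+\tilde v+\int_0^{t_{\mathrm p}}e^{-s/\gamma}G(t_k+s)\Big(\xi+\frac s\gamma\eta\Big)ds .
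\end{aligned}
\end{equation}
The vector $\zeta_k^\infty(x)$ is the value at which $D\tilde p+\tilde v$ settles if $u$ and $w$ vanish after $t_k$. For $G=I$ it equals $D\tilde p+\tilde v+\gamma(\xi+\eta)$.

Given a horizon $N\ge1$ and positive definite matrices $Q$ and $Q_u$, the controller solves at $t_k$
\begin{equation}\label{mpc}
\cJ_k=\min_{(u_{0|k},\dots,u_{N-1|k})\in\cC_k(\xi_k,\eta_k)}\ V_{k+N}(x_{N|k})+\sum_{i=0}^{N-1}\big(\|x_{i|k}\|_Q^2+\|u_{i|k}\|_{Q_u}^2\big)
\end{equation}
and applies $u_k=u_{0|k}$. Here $x_{i|k}$ is the exact solution of \eqref{outer}, \eqref{filter} at $t_{k+i}$, starting from $x_k$ with $w=0$. Our principal choice is \eqref{lift} with $\cC_k=\cK^N$. The stability proof uses only the properties below, so it covers the 12-dimensional model as well. Put
\[
B_k=\int_0^\infty b(s)G(t_k+s)\,ds .
\]

\begin{definition}\label{def}
A \emph{scheme} consists of $G$, compact convex \emph{plan sets} $\cC_k(\xi,\eta)\subset(\RR^m)^N$, which may be empty, and compact convex \emph{tail sets} $\cU_k\subset\RR^m$ that contain $0$. All these sets are uniformly bounded, and for some $r_0>0$ and all $k$:
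\begin{itemize}
\item[(S1)] If $(u_0,\dots,u_{N-1})\in\cC_k(\xi,\eta)$ and $u\in\cU_{k+N}$, then $(u_1,\dots,u_{N-1},u)\in\cC_{k+1}(\xi^+,\eta^+)$, where $(\xi^+,\eta^+)$ is the filter state after $u_0$ has been applied.
\item[(S2)] $0\in\cC_k(\xi,\eta)$ whenever $\|(\xi,\eta)\|\le r_0$.
\item[(S3)] $B_k\,\cU_k\supset r_0\BB$.
\end{itemize}
With $\sigma_k:=\sigma_{B_k\cU_k}$, the \emph{authority} of the scheme is
\[
\ms=\sup_{L\in\mathbb N}\ \inf_{k\ge0}\ \min_{\|n\|=1}\ \frac1{Lh}\sum_{j=k}^{k+L-1}\sigma_j(n)\ \ge\ \frac{r_0}h>0 .
\]
\end{definition}

\subsection{Inter-sample constraint satisfaction}
\begin{lemma}\label{lem:lift}
For all $h,\gamma>0$ and $N\ge1$, the data \eqref{lift} with $\cC_k=\cK^N$ and $\cU_k=\cK$ form a scheme, called the \emph{lifted scheme}. It satisfies $G(t)\cK=\cA_\delta(t)$ for every $t$. If $\xi_{k_0},\eta_{k_0}\in\cK$, then $a_d(t)\in\cA_\delta(t)$ for all $t\ge t_{k_0}$.
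\end{lemma}
\begin{proof}See Appendix~\ref{app:lift}.\end{proof}

For this scheme, \eqref{mpc} is a second-order cone program with two norm constraints per step and no state constraints. It is feasible at every $x$.

\subsection{Authority of the constraint sets}
\begin{lemma}\label{lem:auth}
For all $h,\gamma>0$, the authority of the lifted scheme obeys the following bounds.
\begin{itemize}
\item[(a)] For every $M\ge0$, $\ms\ge0.917\,\mu(\rho\BB)$.
\item[(b)] For every $M\ge0$, $\ms\ge\mu(\cA_\delta)-\Tm\|\bar\omega\|_\infty(h+4\gamma)$.
\item[(c)] For every $\varepsilon\in(0,1)$ there are $M\le16/\varepsilon^2$ curves $a^j$, independent of $h$, $\gamma$ and $N$, for which $\ms\ge\mu(\cA_\delta)-4\varepsilon\Tm$.
\end{itemize}
\end{lemma}
\begin{proof}See Appendix~\ref{app:auth}.\end{proof}

The half-ball can also be imposed on the 12-dimensional model, through a convex semi-infinite constraint in the spirit of output admissible sets \cite{Kolmanovsky}. With $\mathrm d_H$ the Hausdorff distance, let
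\[
\Delta_\cA=\sup_{t\ge0}\sum_{j\ge0}b(t-t_j)\,\mathrm d_H\big(\cA_\delta(t_j),\cA_\delta(t)\big)\le2\Tm .
\]

\begin{lemma}\label{lem:12}
Let $G=I$, $h,\gamma>0$ and $N\ge1$.
\begin{itemize}
\item[(a)] Take $0<\theta_0<r/(r+\Delta_\cA)$ and $\cU_j=\theta_0\cA_\delta(t_j)$. Let $\cC_k(\xi,\eta)$ consist of the plans with $\|u_{i|k}\|\le2\Tm$ that keep $a_d(t)\in\cA_\delta(t)$ for all $t\ge t_k$ under every continuation $u_j\in\cU_j$, $j\ge k+N$. This is a scheme, and $\ms\ge\theta_0(\mu(\cA_\delta)-\Delta_\cA)$. If $\bar\omega$ and $\dot{\bar T}$ are bounded, then $\Delta_\cA=O(h+\gamma)$.
\item[(b)] Suppose that \eqref{old} holds uniformly, that is, $\rho_\star:=\inf_k\min\{\rho_k,\ \rho_{k+1}-(1-H(h))\rho_k\}>0$. Then the constraints $u_{i|k}\in\rho_{k+i}\cP$ $(i<N)$ and $\xi_{i|k},\eta_{i|k}\in\rho_{k+i}\cP$ $(i\le N)$ of \cite{Izadi25} define a scheme with $\cU_k=\rho_\star\cP$.
\end{itemize}
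\end{lemma}
\begin{proof}See Appendix~\ref{app:12}.\end{proof}

\subsection{Stability Analysis}
With bounded inputs, a quadratic terminal cost can drop only by $O(\|\tilde p\|)$ per step when $\tilde p$ is large. It therefore cannot dominate a quadratic stage cost, which explains the cubic term in \cite{Kim,Izadi25}. It is enough, however, to dominate the \emph{difference} between the last and the first stage cost, and this difference is also $O(\|\tilde p\|)$. Summing the resulting decrease over long time windows then brings out the full authority $\ms$, even if the disturbance overpowers the control during part of each window.

\begin{theorem}\label{thm:main}
Let $h,\gamma>0$, $N\ge1$ and $Q,Q_u\succ0$ be arbitrary, and consider any scheme. Let $\bar w\ge0$ and $\nu>0$ satisfy $\bar w+\nu<\ms$. There is a $\Theta_0\ge1$ such that, for each $\Theta\ge\Theta_0$ and $t_{\mathrm p}\in[2\gamma\ln\Theta,\infty]$, there is a constant $K$ with the following property. If \eqref{mpc} is feasible at $t_{k_0}$ and $\|w\|_\infty\le\bar w$, then the closed loop \eqref{outer}, \eqref{filter}, \eqref{mpc} satisfies:
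\begin{itemize}
\item[(i)] Problem \eqref{mpc} has a unique solution for every $k\ge k_0$.
\item[(ii)] For all real $t\ge t_{k_0}$,
\begin{equation}\label{est}
\|x(t)\|\le K\|x_{k_0}\|\exp\Big(-\frac{t-t_{k_0}}{K(1+\|x_{k_0}\|)}\Big)+K\|w\|_\infty .
\end{equation}
In particular, the origin is UGAS and ULES when $w=0$.
\item[(iii)] $\|x(t)\|\le K$ whenever $t-t_{k_0}\ge\|D\tilde p_{k_0}\|/\nu+K(1+\|y_{k_0}\|)$.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

Feasibility never restricts $\tilde p$ or $\tilde v$, and it always holds when the filter starts at zero. The next theorem shows that the attainable values of $\bar w$ and $\nu$ cannot be improved by any other design.

\begin{theorem}\label{thm:sharp}
Problem~\ref{p2} is solvable at level $\bar w$ if and only if $\bar w<\mu^*$. More precisely:
\begin{itemize}
\item[(a)] Let $\nu>0$ and $\bar w+\nu<\mu^*$. There are $\delta>0$ and finitely many curves $a^j$ such that, for all $h,\gamma,N,Q,Q_u$ and all sufficiently large $\Theta$, the MPC with the lifted scheme solves Problem~\ref{p2} at level $\bar w$ and recovers at rate $\nu$.
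\item[(b)] Let $\cS(t)\subset\cA_0(t)$ be a family as in Section~\ref{sec:pre}. Consider any controller with $a_d(t)\in\cS(t)$, even one that knows $w$ in advance. If it achieves \eqref{iss} at level $\bar w$, then $\bar w<\mu(\cS)$. If it recovers at rate $\nu$ at that level, then $\bar w+\nu\le\mu(\cS)$.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{app:sharp}.\end{proof}

\begin{remark}
By part (b), no tuning of the controller in \cite{Izadi25} reaches the level $\mu(\rho\cP)<0.795\,\mu(\rho\BB)$. By Lemma~\ref{lem:auth}(a), the lifted scheme exceeds this level already with $M=0$, for every reference and all $h$ and $\gamma$. If $\bar\omega$ and $\dot{\bar T}$ are bounded, then every level below $\mu^*$ is also reached with $M=0$, or with the 12-dimensional model, once $\delta$, $h$ and $\gamma$ are small. This follows from Lemmas~\ref{lem:auth}(b) and~\ref{lem:12}(a).
\end{remark}

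\begin{remark}
By Lemma~\ref{lem:12}(b), Theorem~\ref{thm:main} also applies to the model, stage cost and constraints of \cite{Izadi25}. Replacing the cubic terminal cost by \eqref{V} turns that MPC into a quadratic program and retains UGAS. An explicit weight that suffices for UGAS is given in \eqref{explicit}.
\end{remark}

\begin{corollary}\label{cor}
Assume that $\bar\omega$, $\dot{\bar T}$ and $\dot G$ are bounded. Combine the inner loop \eqref{inner} with an MPC from Theorem~\ref{thm:main}, using either the lifted scheme with $\xi_{k_0},\eta_{k_0}\in\cK$ or the scheme of Lemma~\ref{lem:12}(a) with a feasible start. Let $0\le\bar w_{\mathrm e}<\bar w$, and let $\mathcal E_c\subset\mathcal E$ be compact. There is a constant $K$ such that, whenever $(R_e,\omega_e)(t_{k_0})\in\mathcal E_c$ and $\|w_{\mathrm e}\|_\infty\le\bar w_{\mathrm e}$, we have $\delta\le T(t)\le\Tm$, and $E=\|x\|+\|\tilde R-I\|+\|\tilde\omega\|$ satisfies
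\[
E(t)\le KE(t_{k_0})\exp\Big(-\frac{t-t_{k_0}}{K(1+E(t_{k_0}))}\Big)+K\|w_{\mathrm e}\|_\infty .
\]
Hence the cascade solves Problem~\ref{p1}.
\end{corollary}
\begin{proof}See Appendix~\ref{app:cor}.\end{proof}

For $M=0$ and for the curves of Lemma~\ref{lem:auth}(c), boundedness of $\dot G$ follows from that of $\bar\omega$ and $\dot{\bar T}$. For such references, the full quadcopter can therefore be made to tolerate any level $\bar w_{\mathrm e}<\mu^*$.

\section{CASE STUDY}
We evaluate the thresholds analytically for the benchmark of \cite{Izadi25}. In SI units, $g=9.81$, $\Tm=45.21$, $D=\mathrm{diag}(0.26,0.28,0.42)$ and $\bar p(t)=(2\cos4t,\ 2\sin4t,\ -10+2\sin2t)$. The reference thrust vector $F=\bar T\bar z_B=ge_3-\ddot{\bar p}-D\dot{\bar p}$ is
\[
F=(32\cos4t+2.08\sin4t,\ \ 32\sin4t-2.24\cos4t,\ \ 9.81+8\sin2t-1.68\cos2t).
\]
Let $\langle\cdot\rangle$ denote the average over a period. For a periodic family, $\mu(\cS)=\min_{\|n\|=1}\langle\sigma_\cS(n)\rangle$. Direct calculation gives
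\[
1023\le F_1^2+F_2^2\le1034,\qquad F_3\ge1.6,\qquad \bar T\ge32,\qquad \langle F\rangle=ge_3,\qquad \langle F_3^2\rangle\le130 .
\]
By Jensen's inequality, $\langle\bar T\rangle\ge\sqrt{1023+g^2}>33.45$, so $\langle\rho\rangle\le11.76$. This gives the first three rows of Table~\ref{tab}.

For the half-ball, write $c_-=\max\{0,-c\}$. For a unit vector $n$,
\[
\sigma_{\cA_0(t)}(n)=\Tm\sqrt{1-(n^\T\bar z_B)_-^2}-n^\T F\ \ge\ \Tm-\frac{\Tm}{1024}(n^\T F)_-^2-n^\T F .
\]
The signal $X=n_1F_1+n_2F_2$ is a sinusoid with squared amplitude at most $1034(1-n_3^2)$, so $\langle X_-^2\rangle\le258.5(1-n_3^2)$. If $n_3\ge0$, then $(n^\T F)_-\le X_-$, and
\[
\langle\sigma_{\cA_0}(n)\rangle\ge45.21-11.42(1-n_3^2)-9.81n_3>31.6 .
\]
If $n_3=-s<0$, then $(n^\T F)_-\le X_-+sF_3$. Minkowski's inequality gives $\langle(n^\T F)_-^2\rangle\le258.5+367s-128.5s^2$, and
\[
\langle\sigma_{\cA_0}(n)\rangle\ge45.21-11.42-6.4s+5.67s^2>31.6 .
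\]
Finally, the direction $n=e_3$ shows that $\mu^*\le\Tm-g=35.4$.

\begin{table}[ht]
\caption{Mean inradius on the benchmark, which limits $\bar w+\nu$}\label{tab}
\centering
\begin{tabular}{|l|c|}
\hline
Set containing $a_d(t)$ & Mean inradius [m/s$^2$]\\ \hline\hline
Cubes \cite{Andrien,Izadi24,Yang} & at most $6.8$\\ \hline
Dodecahedron \cite{Izadi25} & at most $9.4$\\ \hline
Ball $\rho(t)\BB$ & at most $11.8$\\ \hline
Half-ball \eqref{A} & between $31.6$ and $35.4$\\ \hline
\end{tabular}
\end{table}

The design of Theorem~\ref{thm:sharp}(a) can thus tolerate more than $3.3$ times the disturbance that any controller confined to the dodecahedron can tolerate. Without disturbances, the same factor applies to the worst-case recovery rate. The third row shows that adding facets to the polytope cannot close this gap.

Over all vehicles and references the factor is unbounded. Take uniform flight on a level circle with equal horizontal drag coefficients, so that $\bar T$ is constant, and let $\Tm\downarrow\bar T$. Then $\rho\to0$. In the limit, $\sigma_{\cA_0(t)}(n)$ vanishes only when $n=\bar z_B(t)$. Since $\bar z_B$ rotates, $\mu^*$ has a positive limit.

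\section{CONCLUSIONS AND FUTURE WORK}
A quadratic-cost MPC can use the original half-ball of accelerations, up to an arbitrarily small clearance, and remain globally stabilizing for every horizon, sampling period and filter constant. The mean inradius of the half-ball is the exact disturbance threshold for outer loops subject to \eqref{A}, and the MPC approaches it.

The analysis assumes positive drag, exact optimization and unlimited torque. Its bounds on $\Theta$ and $M$ are sufficient and probably conservative, and we have not run simulations or experiments. Small sets of auxiliary curves for given maneuvers, torque limits and flight tests are natural next steps.

\appendices
\section{Proof of Lemma \ref{lem:lift}}\label{app:lift}
For a point $u$ of $\cK$,
\[
G(t)u=\lambda_0\,\bar R\Big(\frac f{\lambda_0}-\bar Te_3\Big)+\|\psi\|\,\hat\rho\frac{\psi}{\|\psi\|}+\sum_{j=1}^M\lambda_ja^j ,
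\]
where terms with zero weight are omitted; note that $\lambda_0=0$ forces $f=0$. This is a combination of points of $\cA_\delta(t)$ with nonnegative weights of sum at most one. Since $\cA_\delta(t)$ is convex and contains $0$, we get $G(t)\cK\subset\cA_\delta(t)$. The points with $\lambda_0=1$ and $f\in\cF_\delta$ give equality.

By \eqref{conv} with $k=k_0$, $\xi(t)$ remains in $\cK$, so $a_d(t)\in\cA_\delta(t)$. Properties (S1) and (S2) are immediate. The inputs in which only $\psi$ is nonzero give (S3) with $r_0=0.917\,hr$.

\section{Proof of Lemma \ref{lem:auth}}\label{app:auth}
On $[t_k,t_{k+L}]$ we have $\sum_{j=k}^{k+L-1}b(t-t_j)=H(t-t_k)$. Let $\cS(t)\subset2\Tm\BB$ be a family as in Section~\ref{sec:pre}, and let $\|n\|=1$. By \eqref{moments},
\begin{equation}\label{avg}
\int_{t_k}^{t_{k+L}}\sum_{j=k}^{k+L-1}b(t-t_j)\,\sigma_{\cS(t)}(n)\,dt\ \ge\ I_\cS(Lh)-4\gamma\Tm .
\end{equation}
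Suppose that, for some $\Delta\ge0$, all $j$ and all unit $n$,
\begin{equation}\label{suff}
\sigma_j(n)\ge\int_0^\infty b(s)\,\sigma_{\cS(t_j+s)}(n)\,ds-h\Delta .
\end{equation}
Sum over $j$, use $\sigma_{\cS(t)}\ge0$ and \eqref{avg}, and let $L\to\infty$. This gives $\ms\ge\mu(\cS)-\Delta$. It remains to verify \eqref{suff} in each case.

(a) The input with $\psi=n$ and all other entries zero gives \eqref{suff} with $\cS=\hat\rho\BB$ and $\Delta=0$.

For the other two parts, note that if $f'$ maximizes $n'^\T f$ over $\cF_\delta$, then $n''^\T(f-f')\le(n''-n')^\T(f-f')$ for all $f\in\cF_\delta$ and all $n''$. Hence
\begin{equation}\label{near}
n''^\T f'\ge\sigma_{\cF_\delta}(n'')-2\Tm\|n''-n'\| .
\end{equation}

(b) Take $\lambda_0=1$, and let $f$ maximize $n^\T\bar R(t_j)f$ over $\cF_\delta$. By \eqref{near}, this input satisfies
\[
n^\T G(t_j+s)u\ge\sigma_{\cA_\delta(t_j+s)}(n)-2\Tm\|\bar\omega\|_\infty s .
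\]
Integration against $b$ gives \eqref{suff} with $\cS=\cA_\delta$ and $\Delta=\Tm\|\bar\omega\|_\infty(h+4\gamma)$.

(c) Let $n^1,\dots,n^M$ be a maximal set of unit vectors with mutual distances at least $\varepsilon$. The open caps of chordal radius $\varepsilon/2$ around them are disjoint and have area $\pi\varepsilon^2/4$, so $M\le16/\varepsilon^2$. The open caps of radius $\varepsilon$ cover the sphere. Let $\{\chi_l\}$ be a smooth partition of unity subordinate to this cover, and let $f^l$ maximize $(n^l)^\T f$ over $\cF_\delta$. Define
\[
a^i(t)=\bar R(t)\Big(\sum_{l=1}^M\chi_l\big(\bar R(t)^\T n^i\big)f^l-\bar T(t)e_3\Big),\qquad i=1,\dots,M .
\]
These curves are $C^2$ and lie in $\cA_\delta(t)$. Given a unit vector $n$, choose $i$ with $\|n-n^i\|<\varepsilon$. Every index $l$ that contributes to $a^i(t)$ satisfies $\|n^l-\bar R(t)^\T n\|<2\varepsilon$. By \eqref{near}, $n^\T a^i(t)\ge\sigma_{\cA_\delta(t)}(n)-4\varepsilon\Tm$ for all $t$. The input with $\lambda_i=1$ therefore gives \eqref{suff} with $\cS=\cA_\delta$ and $\Delta=4\varepsilon\Tm$.

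\section{Proof of Lemma \ref{lem:12}}\label{app:12}
Here $B_k=hI$, so (S3) is clear in both cases.

(a) The plan sets are bounded intersections of closed convex sets, and (S1) holds by construction. Since $r\BB\subset\cA_\delta(t)$,
\[
\cA_\delta(t_j)\subset\Big(1+\frac{\mathrm d_H(\cA_\delta(t_j),\cA_\delta(t))}r\Big)\cA_\delta(t).
\]
The contribution of any continuation to \eqref{conv} thus lies in $\theta_1\cA_\delta(t)$, where $\theta_1=\theta_0(1+\Delta_\cA/r)<1$. The zero plan is therefore feasible if $\|\xi\|,\|\eta\|\le(1-\theta_1)r$. This is (S2).

For a unit vector $n$, nonnegativity of the support functions and \eqref{avg} give
\[
\frac1{\theta_0}\sum_{j=k}^{k+L-1}\sigma_j(n)\ge\int_{t_k}^{t_{k+L}}\sum_{j=k}^{k+L-1}b(t-t_j)\,\sigma_{\cA_\delta(t_j)}(n)\,dt\ge I_{\cA_\delta}(Lh)-4\gamma\Tm-Lh\Delta_\cA .
\]
Letting $L\to\infty$ proves the bound on $\ms$. If $\bar\omega$ and $\dot{\bar T}$ are bounded, then $\cA_\delta(\cdot)$ is Lipschitz in $\mathrm d_H$. The last claim then follows from $\sum_jb(t-t_j)(t-t_j)\le\int_0^\infty H'(s)(s+h)\,ds=2\gamma+h$.

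(b) Let $\xi,\eta\in\rho_j\cP$ and $u\in\rho_\star\cP\subset\rho_j\cP$. The next value of $\xi$ is given by \eqref{conv}, and that of $\eta$ is $e^{-h/\gamma}\eta+(1-e^{-h/\gamma})u$. Both lie in $((1-H(h))\rho_j+\rho_\star)\cP\subset\rho_{j+1}\cP$. With $j=k+N$ this proves (S1). Under zero input the filter states stay in the convex hull of $0$, $\xi$ and $\eta$, which gives (S2).

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
The letters $c$ and $C$ denote positive constants that may depend on the model, the scheme, $N$, $Q$, $Q_u$ and $\bar w$, but \emph{not on $\Theta$ or $t_{\mathrm p}$}. Constants $K$ may also depend on $\Theta$ and $\nu$. All of them may change from line to line, and none depends on time, the initial state or the signal $w$. Put $\sw=\|w\|_\infty$ and $\phi(s)=\min\{s,s^2\}$. Note that $\phi(Cs)\le\max\{C,C^2\}\phi(s)$.

\subsection*{Step 1: Feasibility and basic estimates}
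The disturbance does not enter the filter, so (S1) with $u=0$ preserves feasibility. The cost is strictly convex in the plan, and the plan set is compact and convex. This proves (i), in fact for every bounded $w$.

Write $\zeta_k=\zeta_k^\infty(x_k)$. We have $\frac d{dt}(D\tilde p+\tilde v)=G\xi+w$, and the input $u_k$ adds $b(t-t_k)u_k$ to $\xi(t)$. Hence
\begin{equation}\label{E1}
\zeta_{k+1}=\zeta_k+B_ku_k+\int_{t_k}^{t_{k+1}}w\,dt .
\end{equation}
For $u=0$ and $w=0$, Young's inequality and $\bar G^2/d=\kappa^2/(2\gamma)$ give
\[
\frac d{dt}\|y\|^2\le-2d\|\tilde v\|^2+2\bar G\|\tilde v\|\|\xi\|-\frac{\kappa^2}\gamma\big(\|\xi\|^2+\|\eta\|^2\big)\le-\min\Big\{d,\frac1{2\gamma}\Big\}\|y\|^2 .
\]
The dynamics are linear, and $\dot x$ does not depend on $\tilde p$. So there is a $q\in(0,1)$ such that
\begin{align}
\|y_{k+1}\|&\le q\|y_k\|+C(\|u_k\|+\sw),\label{E2}\\
\|x(t)-x_k\|&\le C(\|y_k\|+\|u_k\|+\sw),\qquad t\in[t_k,t_{k+1}].\label{E3}
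\end{align}
The same relations hold for predictions, with $w=0$.

If $\|x_k\|\le r_0$, the zero plan is feasible and costs at most $K\|x_k\|^2$. Otherwise, every feasible plan costs at most $K(1+\|x_k\|^2)\le K(1+r_0^{-2})\|x_k\|^2$. The optimal plan therefore satisfies
\begin{equation}\label{Jb}
c\Big(\|x_k\|^2+\sum_{i<N}\|u_{i|k}\|^2\Big)\le\cJ_k\le K\|x_k\|^2 .
\end{equation}
Together with \eqref{E3}, this gives, for every bounded $w$,
\begin{equation}\label{E4}
\|x_{i|k}\|\le K\|x_k\|\quad(i\le N),\qquad \|x(t)\|\le K(\|x_k\|+\sw)\quad(t_k\le t\le t_{k+1}).
\end{equation}

The inputs are uniformly bounded and $\sw\le\bar w$. We can thus fix $Y\ge1$, independent of $\Theta$, such that the last term of \eqref{E2} is at most $(1-q)Y/2$. The set
\[
\cX=\{x:\|y\|\le Y\}
\]
is then invariant from sample to sample, for actual and predicted trajectories. In $\cX$, the state and its $\zeta$-coordinate move by at most $C$ per step.

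Let $W_k(x)=\|\zeta_k^\infty(x)\|^2+\|y\|^2$. Since $D$ is invertible and $\|\zeta_k^\infty(x)-D\tilde p\|\le C\|y\|$, we have $c\|x\|^2\le W_k(x)\le C\|x\|^2$. Moreover, $\|\zeta_k^{t_{\mathrm p}}(x)-\zeta_k^\infty(x)\|\le Ce^{-t_{\mathrm p}/(2\gamma)}\|y\|\le C\|y\|/\Theta$. It follows that
\begin{equation}\label{VW}
|V_k(x)-\Theta W_k(x)|\le C\|x\|\|y\|\le C\phi(\|x\|),\qquad x\in\cX .
\end{equation}

In Steps 2 and 3 we assume $x_k\in\cX$. Let $\hat x_0,\dots,\hat x_N$ be the optimal prediction at $t_k$, with coordinates $\hat\zeta_i$ and $\hat y_i$. For an input $u\in\cU_{k+N}$ to be chosen, let $\hat x_{N+1}$ be the nominal successor of $\hat x_N$. By (S1), the shifted plan that ends in $u$ is feasible at $t_{k+1}$. Denote its prediction from $x_{k+1}$ by $x'_1,\dots,x'_{N+1}$. All these states lie in $\cX$, and $\|x'_i-\hat x_i\|\le C\sw$. Comparing costs gives
\begin{equation}\label{shift}
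\cJ_{k+1}-\cJ_k\le\sum_{i=1}^N\|x'_i\|_Q^2-\sum_{i=0}^{N-1}\|\hat x_i\|_Q^2+\|u\|_{Q_u}^2+V_{k+N+1}(x'_{N+1})-V_{k+N}(\hat x_N).
\end{equation}

\subsection*{Step 2: Decrease over one step}
We claim that, for all sufficiently large $\Theta$,
\begin{equation}\label{dec}
\cJ_{k+1}-\cJ_k\le-c\,\phi(\|x_k\|)+K\sw(\|x_k\|+\sw).
\end{equation}
By (S3), some $u^\circ\in\cU_{k+N}$ satisfies $\hat\zeta_N^\T B_{k+N}u^\circ\le-r_0\|\hat\zeta_N\|$. Take $u=\theta u^\circ$ with $\theta\in[0,1]$. From \eqref{E1}, \eqref{E2} and $(qs+s')^2\le qs^2+s'^2/(1-q)$ we obtain
\[
\Delta W:=W_{k+N+1}(\hat x_{N+1})-W_{k+N}(\hat x_N)\le-2r_0\theta\|\hat\zeta_N\|-(1-q)\|\hat y_N\|^2+C_1\theta^2 ,
\]
with $C_1>0$ independent of $\Theta$. The choice $\theta=\min\{1,r_0\|\hat\zeta_N\|/C_1\}$ gives
\begin{equation}\label{dW}
\Delta W\le-r_0\theta\|\hat\zeta_N\|-(1-q)\|\hat y_N\|^2\le-c\,\phi(\|\hat x_N\|).
\end{equation}
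It also gives $\|u\|\le C\min\{1,\|\hat x_N\|\}$. Hence $\|u\|_{Q_u}^2\le C\phi(\|\hat x_N\|)$ and $\|\hat x_{N+1}\|\le C\|\hat x_N\|$.

Next, let $\ell_i=\|\hat x_i\|_Q$. The prediction stays in $\cX$, so $|\ell_N-\ell_0|\le C_2$ with $C_2$ independent of $\Theta$. We have
\begin{equation}\label{stage}
\ell_N^2-\ell_0^2\le-\phi(\ell_0)+(1+3C_2)\phi(\ell_N).
\end{equation}
For $\ell_N\le1$, this follows from $\phi(\ell_0)\le\ell_0^2$ and $\phi(\ell_N)=\ell_N^2$. For $\ell_N>1$, it follows from $\ell_N^2-\ell_0^2\le2C_2\ell_N$ and $\phi(\ell_0)\le\ell_0\le(1+C_2)\ell_N$.

By \eqref{E4}, replacing each $x'_i$ by $\hat x_i$ changes the right side of \eqref{shift} by at most $K\sw(\|x_k\|+\sw)$. The two sums then telescope to $\ell_N^2-\ell_0^2$. Using \eqref{VW}, \eqref{dW} and \eqref{stage}, we get
\[
\cJ_{k+1}-\cJ_k\le-\phi(\ell_0)+(C-c\Theta)\,\phi(\|\hat x_N\|)+K\sw(\|x_k\|+\sw).
\]
Taking $\Theta_0\ge C/c$ proves \eqref{dec}.

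\subsection*{Step 3: Decrease over a long window}
Now let $u$ minimize $\zeta_k^\T B_{k+N}u$ over $\cU_{k+N}$. The minimum is $-\sigma_{k+N}(-\zeta_k)$. Every state in \eqref{shift} lies within distance $C$ of $x_k$, and $\|x_k\|\le C(1+\|\zeta_k\|)$. The stage terms in \eqref{shift} therefore add up to at most $C(1+\|\zeta_k\|)$. By \eqref{VW}, replacing $V$ by $\Theta W$ causes an error of the same order.

By \eqref{E1}, the $\zeta$-coordinate of $x'_{N+1}$ is $\hat\zeta_N+B_{k+N}u+\int_{t_k}^{t_{k+1}}w\,dt$. Since $\|\hat\zeta_N-\zeta_k\|\le C$ and the $y$-coordinates are bounded by $Y$,
\[
W_{k+N+1}(x'_{N+1})-W_{k+N}(\hat x_N)\le-2\sigma_{k+N}(-\zeta_k)+2h\bar w\|\zeta_k\|+C .
\]
With $s_k=\sqrt{\cJ_k/\Theta}$, we conclude that
\begin{equation}\label{one}
s_{k+1}^2-s_k^2\le-2\sigma_{k+N}(-\zeta_k)+2h\Big(\bar w+\frac{C_3}\Theta\Big)\|\zeta_k\|+C .
\end{equation}
We also have $\cJ_k\le\Theta W_{k+N}(\hat x_N)+C(1+\|\zeta_k\|)^2$ and $W_{k+N}(\hat x_N)\le(\|\zeta_k\|+C)^2$, so
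\begin{equation}\label{sk}
s_k\le\big(1+C_4\Theta^{-1/2}\big)\|\zeta_k\|+C .
\end{equation}
The constants $C_3$ and $C_4$ are independent of $\Theta$.

Put $\varepsilon=(\ms-\bar w-\nu)/5$ and $\vartheta=(\nu+3\varepsilon)/(\nu+2\varepsilon)$. Enlarge $\Theta_0$ so that $C_3/\Theta_0\le\varepsilon$ and $1+C_4\Theta_0^{-1/2}\le\vartheta$. By the definition of $\ms$, there is an $L$ such that
\[
\sum_{j=i}^{i+L-1}\sigma_j(n)\ge Lh(\ms-\varepsilon)\|n\|\qquad\text{for all } i\ge0,\ n\in\RR^3 .
\]
Sum \eqref{one} over $L$ consecutive steps. The $\sigma_j$ are uniformly Lipschitz and $\|\zeta_{k+i}-\zeta_k\|\le CL$ for $i<L$. We may thus replace every $\zeta_{k+i}$ by $\zeta_k$ at a total cost of $CL^2$. Using \eqref{sk} in the second inequality, we find a constant $K_1$ with
\[
s_{k+L}^2\le s_k^2-2Lh(\nu+3\varepsilon)\|\zeta_k\|+CL^2\le s_k^2-2Lh(\nu+2\varepsilon)s_k+K_1 .
\]
Let $s_*=\max\{K_1/(2Lh\varepsilon),\,Lh(\nu+\varepsilon)\}$. If $s_k\ge s_*$, the right side is at most $(s_k-Lh(\nu+\varepsilon))^2$. Otherwise it is at most $\bar s^2:=s_*^2+K_1$. By induction,
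\begin{equation}\label{drift}
s_{k+jL}\le\max\{s_k-jLh(\nu+\varepsilon),\ \bar s\},\qquad j\ge0 .
\end{equation}

\subsection*{Step 4: Proof of (iii)}
Let $k_1\ge k_0$ be the first index with $x_{k_1}\in\cX$. For $k_0\le k<k_1$ we have $\|y_k\|>Y\ge1$, and \eqref{E2} gives $\|y_{k+1}\|\le\frac{1+q}2\|y_k\|$. Together with \eqref{E3}, this yields
\begin{equation}\label{entry}
k_1-k_0\le\sum_{k_0\le k<k_1}\|y_k\|\le C\|y_{k_0}\|,\qquad
\|x(t)-x_{k_0}\|\le C\|y_{k_0}\|\quad(t_{k_0}\le t\le t_{k_1}).
\end{equation}
Hence $\|\zeta_{k_1}\|\le\|D\tilde p_{k_0}\|+C\|y_{k_0}\|$, and \eqref{sk} gives $s_{k_1}\le\vartheta\|D\tilde p_{k_0}\|+K(1+\|y_{k_0}\|)$.

Apply \eqref{drift} with $k=k_1$. Since $\vartheta/(\nu+\varepsilon)\le1/\nu$, we have $s_{k_1+jL}\le\bar s$ as soon as $jLh\ge\|D\tilde p_{k_0}\|/\nu+K(1+\|y_{k_0}\|)$. By \eqref{Jb}, $\|x_k\|\le Ks_k$, and the state moves by at most $CL$ within each window. This proves (iii). The same estimates show that
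\begin{equation}\label{bounded}
\|x(t)\|\le K(1+\|x_{k_0}\|)\qquad\text{for all } t\ge t_{k_0}.
\end{equation}

\subsection*{Step 5: Proof of (ii)}
Let $\varrho=\|x_{k_0}\|$, and fix $\varrho_0>0$ such that $\cX$ contains the ball of radius $\varrho_0$. If $\varrho\le\varrho_0$, put $k_2=k_0$. Otherwise, let $k_2\ge k_1$ be the first index for which $t_{k_2}$ satisfies the time condition in (iii). In both cases, Step 4 shows that
\begin{itemize}
\item $t_{k_2}-t_{k_0}\le K(1+\varrho)$;
\item $\|x(t)\|\le K\varrho$ on $[t_{k_0},t_{k_2}]$;
\item $x_k\in\cX$ and $\|x_k\|\le K$ for all $k\ge k_2$.
\end{itemize}
For $k\ge k_2$ we thus have $\phi(\|x_k\|)\ge\|x_k\|^2/K$. Then \eqref{dec}, Young's inequality and \eqref{Jb} give $\cJ_{k+1}\le(1-1/K)\cJ_k+K\sw^2$. Iterating, and using \eqref{Jb} and \eqref{E4}, we obtain
\[
\|x(t)\|\le K\varrho\,e^{-\max\{0,\,t-t_{k_2}\}/K}+K\sw,\qquad t\ge t_{k_0}.
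\]
Finally,
\[
\frac{\max\{0,\,t-t_{k_2}\}}K\ge\frac{t-t_{k_2}}{K(1+\varrho)}\ge\frac{t-t_{k_0}}{K(1+\varrho)}-1 .
\]
This gives \eqref{est} and completes the proof.

\begin{remark}
For $w=0$, UGAS already follows from \eqref{Jb}, \eqref{E4}, \eqref{dec} and \eqref{entry}. If also $t_{\mathrm p}=\infty$, the weight needed in Step 2 is easy to write down. Let $\|x\|_Q^2\le\lambda_QW_k(x)$ for all $k$ and $x$, and let $\|u\|_{Q_u}^2\le\lambda_u$ on the tail sets. We have $\theta^2\le r_0\theta\|\hat\zeta_N\|/C_1$. Subadditivity of $s\mapsto\phi(\sqrt s)$ gives $\phi(\ell_N)\le\phi(\sqrt{\lambda_Q}\|\hat\zeta_N\|)+\lambda_Q\|\hat y_N\|^2$. By \eqref{dW} and \eqref{stage}, it therefore suffices that
\begin{equation}\label{explicit}
\Theta\ge\frac{\lambda_u}{C_1}+(1+3C_2)\max\Big\{\frac{\sqrt{\lambda_Q}}{r_0},\ \frac{\lambda_QC_1}{r_0^2},\ \frac{\lambda_Q}{1-q}\Big\}.
\end{equation}
Here $C_2$ can be taken as $N$ times the largest one-step displacement in $\cX$, measured in $\|\cdot\|_Q$.
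\end{remark}

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}
(a) Choose $\delta\in(0,\epsilon_1)$ and $\varepsilon\in(0,1)$ with $2\delta+4\varepsilon\Tm<\mu^*-\bar w-\nu$. By \eqref{mustar} and Lemma~\ref{lem:auth}(c), there is a lifted scheme with $\ms>\bar w+\nu$. Apply Lemma~\ref{lem:lift} and Theorem~\ref{thm:main} with $\xi_{k_0}=\eta_{k_0}=0$.

(b) Let $\Lambda>0$. By \eqref{mu}, there are a time $t\ge0$ and a unit vector $n$ with $\int_t^{t+\Lambda}\sigma_{\cS(s)}(n)\,ds\le\mu(\cS)\Lambda+1$. Let $t_{k_0}$ be the last sampling instant not after $t$. Since $0\le\sigma_{\cS(s)}(n)\le2\Tm$, the integral over $[t_{k_0},t_{k_0}+\Lambda]$ is at most $\mu(\cS)\Lambda+c_0$, where $c_0=1+2h\Tm$.

For $\varrho>0$, start from $D\tilde p_{k_0}=-\varrho n$ and $\tilde v_{k_0}=0$, and apply the constant disturbance $w=-\bar wn$. Whatever the controller does, $\frac d{dt}\,n^\T(D\tilde p+\tilde v)\le\sigma_{\cS(t)}(n)-\bar w$. Therefore
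\begin{equation}\label{lower}
(1+\|D\|)\,\|(\tilde p,\tilde v)(t_{k_0}+\Lambda)\|\ge\varrho-(\mu(\cS)-\bar w)\Lambda-c_0 .
\end{equation}
Suppose that \eqref{iss} holds with $\bar w\ge\mu(\cS)$. Fix $\varrho>c_0+(1+\|D\|)\alpha(\bar w)$ and let $\Lambda\to\infty$. The initial error is at most $\varrho/d$, so \eqref{lower} contradicts \eqref{iss}.

Suppose next that the controller recovers at rate $\nu$, and take $\Lambda=\varrho/\nu+K$. The left side of \eqref{lower} stays bounded as $\varrho\to\infty$, which forces $\nu\le\mu(\cS)-\bar w$.

The equivalence stated in the theorem follows from (a), and from (b) with $\cS=\cA_0$.

\section{Proof of Corollary \ref{cor}}\label{app:cor}
Constants may now depend on $\mathcal E_c$ and $\bar w_{\mathrm e}$. Feasibility and the inclusion $a_d(t)\in\cA_\delta(t)$ hold for every bounded $w$. Hence $\delta\le T\le\Tm$, the attitude \eqref{Rd} is well defined, and \eqref{inner} holds.

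The vector $\bar R^\T a_d/\bar T$ and its time derivative are bounded by $K\|x\|$. The vector $e_3+\bar R^\T a_d/\bar T$ has norm at least $\delta/\Tm$, and \eqref{Rd} is smooth on the closed hemisphere $e_3^\T z_d\ge0$. Thus $\|R_d-I\|+\|\omega_d\|\le K\|x\|$. Since $\tilde R=R_dR_e$ and $\tilde\omega=\omega_e+R_e^\T\omega_d$, the quantities $E$ and $\|x\|+E_{\mathrm{in}}$ bound each other up to a constant factor. In view of \eqref{innerexp}, it remains to estimate $x$.

Let $E_0=E(t_{k_0})$. By \eqref{w}, $\|w(t)\|\le\|w_{\mathrm e}\|_\infty+\Tm E_{\mathrm{in}}(t)$. By \eqref{innerexp}, this is at most $\bar w$ after a number of steps that is bounded uniformly over $\mathcal E_c$. Using \eqref{E4} during those steps and \eqref{est} afterwards, we get
\[
\|x(t)\|\le K(E_0+\|w_{\mathrm e}\|_\infty)\qquad\text{for all } t\ge t_{k_0}.
\]
This already gives the claim while $t-t_{k_0}$ is below any fixed constant. For larger $t$, apply \eqref{est} from the last sampling instant before the midpoint of $[t_{k_0},t]$. From that instant on, $\|w\|\le\bar w$ and $\|w\|\le\|w_{\mathrm e}\|_\infty+KE_0e^{-(t-t_{k_0})/K}$. Since $\|w_{\mathrm e}\|_\infty\le\bar w_{\mathrm e}$, we obtain
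\[
\|x(t)\|\le K(E_0+\|w_{\mathrm e}\|_\infty)\exp\Big(-\frac{t-t_{k_0}}{K(1+E_0)}\Big)+K\|w_{\mathrm e}\|_\infty+KE_0e^{-(t-t_{k_0})/K},
\]
which implies the stated bound.

\end{document}
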